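\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[left=3cm,right=3cm,top=3cm,bottom=3cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Sym}{\mathrm{Sym}}

\title{\textbf{The minimax bias of divergence criteria for the polytomous logistic regression model under misclassification}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many robust estimators for the Polytomous Logistic Regression Model (PLRM), including the minimum R\'enyi Pseudodistance (RP) estimators, optimize a functional of the joint law of the fitted probabilities and the response. We determine the smallest maximum bias attainable by any continuous, Fisher consistent criterion of this kind. Bias is the mean total variation error of the fitted probabilities, maximized over designs, coefficients and linear restrictions on the coefficients. With $K\geq3$ categories, the minimax bias has order $\min\{1,\sqrt H\}$. Here $H=\varepsilon\log K$ if the average misclassification rate is at most $\varepsilon\leq1/2$, and $H=\varepsilon\log(1+\varepsilon K)$ if this bound holds at every covariate value. As $K\to\infty$ ($\varepsilon K\to\infty$ in the second case), it is asymptotic to $V(H)$, where $V$ is the sharp bound in Pinsker's inequality. A likelihood with floored probabilities attains these values. For criteria that treat the categories symmetrically, the order, and the constant when $H\to0$, are the same in the unrestricted model. If $K\to\infty$ and $\varepsilon=K^{-o(1)}$, the tuning parameter $\alpha=1/\log K$ is asymptotically optimal within the RP family, which loses exactly a factor $e$ in $\varepsilon$.
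\end{abstract}

\section{Introduction}

The polytomous logistic regression model (PLRM) is the standard model for an unordered categorical response. Its Maximum Likelihood Estimator (MLE) can be badly damaged by a few wrongly recorded responses, and a common remedy is to replace the likelihood by another divergence. Castilla et al.\ (2018) used the Density Power Divergence (DPD). Castilla (2024) used the R\'enyi Pseudodistance (RP) of Jones et al.\ (2001), which Hung et al.\ (2018) had applied to mislabeled binary data. As Castilla (2024) points out, the influence function does not explain the gain, because it is bounded in the response even for the MLE. The evidence in that paper is therefore numerical, and the choice of the tuning parameter is left open.

The underlying question is how much protection against misclassification a divergence can give, and which divergence gives the most. The natural measure is the maximum bias of Huber (1964). In linear regression, Martin et al.\ (1989) and Yohai and Zamar (1993) minimized it over large classes of estimators based on residuals. We know of no counterpart for a categorical response. Roy et al.\ (2026) optimize the trade-off between variance and breakdown point within one family of divergences, and Jana and Ghosh (2026) bound an excess risk under uniform label noise. Closest in spirit are Haghtalab et al.\ (2019), on the limitations of local losses on large domains, and Rohatgi et al.\ (2025), who show that sums of token-wise losses amplify Hellinger misspecification in proportion to the length of a sequence.

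Here we answer the question, in the worst case over designs, for all continuous and Fisher consistent criteria based on fitted probabilities and responses. The criterion need not be additive, convex or differentiable. If a fraction $\varepsilon$ of the responses is misclassified, the best possible bias has order $\min\{1,\sqrt{\varepsilon\log K}\}$, although estimators outside this class achieve $2\varepsilon$. Thus the whole class loses a square root already for three categories, and no member tolerates a fixed misclassification rate as the number of categories grows. We also find the exact limiting bias curve when linear restrictions on the coefficients are allowed, a criterion that attains it, and the corresponding curve for the RP.

Section \ref{sec:model} sets up the model and the class of criteria. Section \ref{sec:floor} introduces the floored likelihood. Section \ref{sec:main} gives the minimax bias, and Section \ref{sec:RP} treats the RP and its tuning parameter. Section \ref{sec:FR} discusses the scope of the results. The proofs are in Appendix \ref{app}.

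\section{Model formulation}\label{sec:model}

Throughout, $K\geq3$ and $0<\varepsilon\leq1/2$. Let $\Delta$ be the closed simplex of probability vectors on $K$ categories, with vertices $e_1,\dots,e_K$. Write $\TV(p,q)=\frac12\sum_j|p_j-q_j|$, and let $\KL$ denote the Kullback--Leibler divergence. For $x=(1,x_1,\dots,x_k)^T$, the PLRM has probabilities
\[
\pi_j(x,\beta)=\frac{\exp(x^T\beta_j)}{\sum_{l=1}^K\exp(x^T\beta_l)},\qquad j=1,\dots,K.
\]
Subtracting $\beta_K$ from every $\beta_j$ gives the usual baseline form with the same probabilities.

A \emph{scenario} consists of a number $k$ of covariates, a finitely supported distribution of $x$, a parameter space $\Theta$, a true value $\beta^0\in\Theta$, and the conditional law $p(x)$ of the recorded response $Y$. The space $\Theta$ is either unrestricted or defined by linear restrictions $L\beta=l$. We consider a uniform and an average misclassification scheme,
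\[
\text{(U)}\quad \TV(p(x),\pi(x,\beta^0))\leq\varepsilon\ \text{ for all }x,
\qquad\qquad
\text{(A)}\quad \E\,\TV(p(x),\pi(x,\beta^0))\leq\varepsilon .
\]
Under (U), each response is altered with conditional probability at most $\varepsilon$ given $x$. Under (A), the errors may be concentrated in one part of the design, as in the Diabetes example of Castilla (2024). The error of a parameter is
\[
\rho(\beta)=\E\,\TV(\pi(x,\beta),\pi(x,\beta^0)).
\]

\subsection{Criteria and their maximum bias}

For random vectors $Q,P\in\Delta$, let $[Q,P]$ be the law of $(Q,Y)$ when $Y$ is drawn from $P$, given $(Q,P)$. The joint law of the fitted probabilities and the recorded response is then $F_\beta=[\pi(x,\beta),p(x)]$. Let $\Sym[Q,P]=[\sigma Q,\sigma P]$, where $\sigma$ is an independent uniform permutation of the categories.

\begin{definition}\label{def:crit}
A criterion is a weakly continuous real function $\Phi$ on the probability laws on $\Delta\times\{1,\dots,K\}$ that is Fisher consistent, in the sense that
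\[
\Phi([Q,P])>\Phi([P,P])
\]
whenever $(Q,P)$ takes finitely many values and $\Pr(Q\neq P)>0$. It is symmetric if $\Phi(\Sym F)=\Phi(F)$ for all $F$.
\end{definition}

The mean of any continuous strictly proper loss is a criterion. In particular, the minimum RP estimator with $\alpha>0$ uses
\[
\Phi^{\mathrm{RP}}_\alpha([Q,P])=-\E\left[Q_Y^\alpha\big/\|Q\|_{1+\alpha}^{\alpha}\right].
\]
The DPD with a positive tuning parameter is another example. So is the non-additive form $-\E[Q_Y^\alpha]/(\E\sum_jQ_j^{1+\alpha})^{\alpha/(1+\alpha)}$. All three are symmetric. The log-likelihood is excluded because it is unbounded.

The \emph{maximum bias} $B(\Phi)$ is the supremum of $\limsup_n\rho(\beta_n)$ over all scenarios in the given scheme and all sequences $\beta_n\in\Theta$ with $\Phi(F_{\beta_n})\to\inf_\Theta\Phi(F_\beta)$. We write $B^\circ(\Phi)\leq B(\Phi)$ for the supremum over unrestricted scenarios only.

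These quantities describe the limiting error of the sample estimators. For an independent sample from a scenario, the empirical version of $F_\beta$ converges in total variation, uniformly in $\beta$. Since $\Phi$ is uniformly continuous, estimators that minimize the empirical criterion up to $o(1)$ form a minimizing sequence almost surely.

For comparison, a minimizer of $\E\,\TV(p(x),\pi(x,\beta))$ has $\rho\leq2\varepsilon$ under both schemes, by the triangle inequality. This objective is not a function of $F_\beta$. Sample procedures with guarantees of this type compare pairs of fits on the same observations; see Yatracos (1985) and Baraud (2021).

\subsection{An example with three categories}\label{sec:example}

Run a symmetric random walk with steps $\pm0.05$ from $1/2$ until it reaches $0$ or $1$. It takes $100$ steps on average. Form a population with one unit of weight for each step, averaged over paths. For a step from $z$ to $z'$, the true probabilities are $(z',1-z',0)$, the responses are correct, and a rival model predicts $(z,1-z,0)$.

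Add one more unit of weight whose true category is $3$. Its responses are misrecorded as $1$ or $2$ with equal probability, according to a covariate that the rival uses to predict them perfectly. Less than $1\%$ of the responses are now wrong, while the rival is wrong by $0.05$ at every clean point.

Nevertheless, every criterion prefers the rival to the true model. Indeed, replace the true prediction in the last group by $(1/2,1/2,0)$. By Fisher consistency this strictly improves the criterion, and the resulting joint law of prediction and response is exactly that of the rival.

The lower bounds below use this comparison of calibrated forecasts, which goes back to Blackwell (1953) and DeGroot and Fienberg (1983). They require more, since the rival must beat every fit near the truth, and under (U) no group can be wholly misclassified.

\section{Minimum floored likelihood estimation}\label{sec:floor}

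\begin{definition}
For $f>0$, the floored likelihood criterion $\Phi_f$ is the mean of the loss
\[
\ell_f(q,y)=-\log(q_y+f)-f\sum_{j=1}^K\log(q_j+f).
\]
\end{definition}

Bounding the probabilities away from zero is an old device, as in the misclassification model of Copas (1988). The second term restores Fisher consistency, and $\Phi_f$ is a symmetric criterion. With $y_i$ the indicator vector of the $i$-th response and $\pi_i=\pi(x_i,\beta)$, the estimating equations in the unrestricted model are
\[
\sum_{i=1}^n\left(\mathrm{diag}(\pi_i)-\pi_i\pi_i^T\right)\mathrm{diag}^{-1}(\pi_i+f\mathbf 1)\,(y_i-\pi_i)\otimes x_i=0 .
\]
For $f=0$ they are those of the MLE.

\section{The minimax bias}\label{sec:main}

Set
\[
H=\varepsilon\log(1+\varepsilon K)\quad\text{under (U)},\qquad\qquad H=\varepsilon\log K\quad\text{under (A)}.
\]

\begin{theorem}\label{th:order}
There is a universal constant $c>0$ such that the following holds under either scheme, for all $K\geq3$ and $0<\varepsilon\leq1/2$.
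\begin{itemize}
\item[(a)] $B(\Phi_{1/K})\leq2.5\sqrt H$.
\item[(b)] Every criterion has $B(\Phi)\geq c\min\{1,\sqrt H\}$.
\item[(c)] Every symmetric criterion has $B^\circ(\Phi)\geq c\min\{1,\sqrt H\}$.
\end{itemize}
\end{theorem}

Thus the single choice $f=1/K$ has the optimal order for every $\varepsilon$ and under both schemes. To state the exact asymptotics, let
\[
V(z)=\sup\{\TV(P,Q):\KL(P\|Q)\leq z\},
\]
where $P,Q$ range over distributions on finite sets. This is the sharp form of Pinsker's inequality (Vajda, 1970; Fedotov et al., 2003). By the data processing inequality, two-point distributions suffice. Mixing pairs on disjoint sets shows that $V$ is concave. Moreover, $V(z)\leq\sqrt{z/2}$, with $V(z)\sim\sqrt{z/2}$ as $z\to0$ and $V(z)\to1$ as $z\to\infty$.

\begin{theorem}\label{th:sharp}
Consider any sequence of pairs $(\varepsilon,K)$, with $\varepsilon K\to\infty$ under (U) or $K\to\infty$ under (A). Then
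\[
\inf_\Phi B(\Phi)\sim B(\Phi_f)\sim V(H),\qquad\text{where } f=\frac{\varepsilon}{KH}.
\]
If also $H\to0$, then $\inf B^\circ(\Phi)\sim\sqrt{H/2}$, this infimum being over symmetric criteria.
\end{theorem}

In particular, the minimax value of $B$ tends to $0$ if and only if $\varepsilon\log K\to0$. It tends to $1$, the largest possible error, when $\varepsilon\log K\to\infty$.

\subsection{Decoys}

The lower bounds rest on an abstract form of the example in Section \ref{sec:example}. For $u,v\in\Delta$, write $u\prec v$ if $u$ is a convex combination of permutations of $v$. By the theorems of Hardy, Littlewood and P\'olya and of Rado (see Marshall et al., 2011),
\begin{equation}\label{eq:maj}
u\prec v\iff \sum_j(u_j-z)_+\leq\sum_j(v_j-z)_+\quad\text{for all }z\geq0 .
\end{equation}

In the next definition, $\pi$ is the true probability vector and $r$ is the rival prediction. The response is replaced by category $a$ with probability $\kappa$.

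\begin{definition}\label{def:decoy}
Let $(\pi,r,a,\kappa)$ be a random element taking finitely many values, with $\pi,r\in\Delta$, $\kappa\in[0,1]$ and $\Pr(\kappa>0)>0$. Suppose its law is invariant under permutations of the categories. Put $Z=\{j:\pi_j=0\}$ and $p=(1-\kappa)\pi+\kappa e_a$. It is a decoy if:
\begin{itemize}
\item[(D1)] $a\in Z$, and either $\pi$ is a vertex or $r_j>0$ for all $j\notin Z$.
\item[(D2)] $\E[p\mid r]=r$.
\item[(D3)] Let $p^*$ be obtained from $p$ by spreading the mass $\kappa$ evenly over $\lfloor|Z|/2\rfloor+1$ entries of $Z$. There is a coupling with a vector $r'$, distributed as $r$, such that $p^*\prec r'$.
\end{itemize}
Let $m$ be $r$ conditioned on the complement of $Z$, with $m=\pi$ if $\pi$ is a vertex. The gap of the decoy is $\rho_0=\E\,\TV(\pi,m)$. The decoy is balanced if, given $(r,Z)$, the law of $\pi-m$ is symmetric about zero.
\end{definition}

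\begin{proposition}\label{prop:decoy}
Consider a decoy with gap $\rho_0>0$ and a set $\mathcal F$ of criteria that is compact in the uniform norm.
\begin{itemize}
\item[(a)] For every $\rho'<\rho_0$ there are a scenario with $k=2K$ and $\Theta$ a line, a point $\beta^1\in\Theta$ and $\delta>0$ such that
\begin{equation}\label{eq:beat}
\Phi(F_\beta)\geq\Phi(F_{\beta^1})+\delta\quad\text{for all }\Phi\in\mathcal F\text{ and all }\beta\in\Theta\text{ with }\rho(\beta)\leq\rho'.
\end{equation}
\item[(b)] Suppose the decoy is balanced, $\rho_0<1/625$, and the members of $\mathcal F$ are symmetric. Then the same holds with $\Theta$ unrestricted and $\rho'=\rho_0(1-25\sqrt{\rho_0})$.
\end{itemize}
The scenario satisfies (U) if $\kappa\leq\varepsilon$, and (A) if $\E\kappa\leq\varepsilon$.
\end{proposition}

By (\ref{eq:beat}), every minimizing sequence eventually has error above $\rho'$, and one scenario serves for the whole family $\mathcal F$. The lower bounds in Theorems \ref{th:order} and \ref{th:sharp} therefore also apply when the criterion is selected from a compact family using the data. An example is the choice of $\alpha$ in a compact subset of $(0,\infty)$ by the method of Warwick and Jones (2005).

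\section{Minimum RP estimators and the choice of $\alpha$}\label{sec:RP}

Write $B_\alpha=B(\Phi^{\mathrm{RP}}_\alpha)$, so that linear restrictions are allowed.

\begin{theorem}\label{th:RP}
The following holds under either scheme.
\begin{itemize}
\item[(a)] Let $K\to\infty$ and $\log(1/\varepsilon)=o(\log K)$. If $\alpha\log K$ stays bounded, then $B_\alpha\sim V(\varepsilon K^\alpha/\alpha)$. Moreover,
\[
\inf_{\alpha>0}B_\alpha\sim B_{1/\log K}\sim V(e\,\varepsilon\log K).
\]
\item[(b)] For fixed $\alpha>0$, $B_\alpha\to1$ whenever $\varepsilon K^{\alpha/(1+\alpha)}\to\infty$.
\item[(c)] For $0<\alpha\leq1$ and all $K\geq3$, $B_\alpha\geq\frac12\varepsilon^{(1+\alpha)/2}$.
\end{itemize}
\end{theorem}

In the regime of (a), the best RP estimator at rate $\varepsilon$ has asymptotically the same maximum bias as the best criterion at rate $e\varepsilon$. The factor $1/\alpha$ reflects the protection gained by bounding the loss. The factor $K^\alpha$ reflects a loss of sensitivity to errors spread over many small probabilities. Hence increasing $\alpha$ can cost robustness as well as efficiency.

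Part (c) applies already to three categories. Under (U) with $K$ fixed, $B_\alpha/\varepsilon$ is unbounded as $\varepsilon\to0$ for every $\alpha<1$, whereas $B(\Phi_{1/K})\leq2.5\,\varepsilon\sqrt K$.

\section{Final remarks}\label{sec:FR}

The joint law of fitted probabilities and responses does not contain enough information for a continuous, Fisher consistent criterion to reach the bias $2\varepsilon$ uniformly in $\varepsilon$ and $K$. Theorems \ref{th:order} and \ref{th:sharp} measure the loss, and show that no new divergence of this kind can improve on the floored likelihood in the worst case, beyond a constant factor in general and beyond lower-order terms in the limit.

The results have a definite scope. The least favorable designs contain very large covariate values, and a particular design may allow a much smaller bias. We have not optimized the constant $c$, and we make no claim about efficiency. For the unrestricted model, we have proved the order and the constant for small bias, for symmetric criteria. We do not know whether the whole curve $V$ holds there, or whether symmetry can be dropped.

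\appendix
\section{Proof of results}\label{app}

We prove the upper bounds first, then Proposition \ref{prop:decoy}. We then construct one decoy for each scheme and deduce the lower bounds.

\subsection{Upper bounds in Theorems \ref{th:order} and \ref{th:sharp}}\label{app:upper}

Let $\tau=Kf$. For $p\in\Delta$ and a nonnegative vector $v$ of total mass $s$, put
\[
d_f(p,v)=\sum_j\int_{v_j}^{p_j}\frac{p_j-z}{z+f}\,dz=\sum_j\left[(p_j+f)\log\frac{p_j+f}{v_j+f}-p_j+v_j\right].
\]
Let $\tilde p=(p+f\mathbf 1)/(1+\tau)$ and $\tilde v=(v+f\mathbf 1)/(s+\tau)$. Since $\log z\geq1-1/z$,
\begin{equation}\label{eq:dfKL}
d_f(p,v)\geq(1+\tau)\,\KL(\tilde p\|\tilde v).
\end{equation}
For $q\in\Delta$, $d_f(p,q)$ is the mean of $\ell_f(q,Y)-\ell_f(p,Y)$ under $Y\sim p$. This proves Fisher consistency.

Let $\TV(p,\pi)=\delta$ and $\delta_j=|p_j-\pi_j|\leq\delta$. The $j$-th term of $d_f(p,\pi)$ is at most $\delta_j\log(1+\delta_j/f)$ if $p_j>\pi_j$. Otherwise it is at most $\int_0^{\delta_j}z(z+f)^{-1}dz$. Summing gives
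\begin{equation}\label{eq:dfup}
d_f(p,\pi)\leq\delta\left[\log(1+\delta/f)+\frac{\delta}{\delta+f}\right].
\end{equation}

Put $\bar d=\E\,d_f(p(x),\pi(x,\beta^0))$. Along a minimizing sequence, the fits $q(x)$ satisfy $\E\,d_f(p,q)\leq\bar d+o(1)$. Apply the definition of $V$ to the joint laws of $x$ and a category drawn from $\tilde p(x)$ or $\tilde q(x)$. Using (\ref{eq:dfKL}), the identity $\TV(p,q)=(1+\tau)\TV(\tilde p,\tilde q)$ and the triangle inequality, we get
\begin{equation}\label{eq:upper}
B(\Phi_f)\leq\varepsilon+(1+\tau)\,V\!\left(\frac{\sup\bar d}{1+\tau}\right),
\end{equation}
where the supremum is over scenarios.

Take $f=1/K$. By (\ref{eq:dfup}), $\bar d\leq2H$ under (U), and $\bar d\leq\varepsilon[\log(1+K)+1]\leq2.2H$ under (A). Also $\varepsilon\leq\sqrt H$. Hence (\ref{eq:upper}) is at most $\sqrt H+\sqrt{2.2H}\leq2.5\sqrt H$.

In Theorem \ref{th:sharp}, $\tau=\varepsilon/H\to0$, and (\ref{eq:dfup}) gives $\sup\bar d\leq(1+o(1))H$. If $H$ stays bounded, concavity of $V$ gives $\varepsilon=o(V(H))$, and so $B(\Phi_f)\leq(1+o(1))V(H)$. If $H\to\infty$, the same follows from $B\leq1$. Arguing along subsequences covers every case. \hfill$\square$

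\subsection{Proof of Proposition \ref{prop:decoy}}\label{app:decoy}

\begin{lemma}\label{lem:comp}
Let $(Q,C,R)$ be random vectors in $\Delta$ taking finitely many values, with $C\prec R$ and $\Pr(Q\neq C)>0$. Then $\Phi(\Sym[Q,C])>\Phi(\Sym[R,R])$ for every criterion.
\end{lemma}

\noindent\emph{Proof.} Draw a permutation $P$ of $R$ with $\E[P\mid Q,C,R]=C$. Then $\Pr(P\neq Q)>0$. For an independent uniform $\sigma$, we have $[\sigma Q,\sigma P]=\Sym[Q,C]$ and $[\sigma P,\sigma P]=\Sym[R,R]$. Apply Definition \ref{def:crit}. \hfill$\square$

\medskip
We shall also use that $\Sym[Q,P]$ does not change if $P$ is averaged over a set of categories on which $Q$ is constant.

\paragraph{Part (a).}
For a large integer $M$, define $\eta=\log\pi$ coordinatewise, with $\log0$ replaced by $-M^2$. Define $\eta'=\log r$, with $\log0$ replaced by $-M$. Take $x=(1,\eta,\eta')$. Let $\beta^0$ and $\beta^1$ be the parameters whose linear predictors are the blocks $\eta$ and $\eta'$ respectively, and put
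\[
\Theta=\{\lambda\beta^0+(1-\lambda)\beta^1:\lambda\in\mathbb R\}.
\]
Replace the response by $a$ with probability $\kappa$. This gives the stated misclassification rates. As $M\to\infty$, the true probabilities tend to $\pi$ and the recorded ones to $p$. By (D2), $F_{\beta^1}\to[r,p]=[r,r]$.

Suppose (\ref{eq:beat}) fails with $\delta=1/M$ for every $M$. Pass to a subsequence along which the offending criteria converge to some $\Phi\in\mathcal F$, the offending fits converge to $q$ at each value of the decoy, and $\lambda\to\lambda_\infty\in[-\infty,\infty]$. Then
\begin{equation}\label{eq:contra}
\E\,\TV(q,\pi)\leq\rho',\qquad \Phi([q,p])\leq\Phi([r,r]).
\end{equation}

\emph{Case $\lambda_\infty\leq0$.} Suppose $\pi$ is not a vertex. Outside $Z$, the fit is proportional to $m_j(\pi_j/m_j)^\lambda$. Let $A=\{j:\pi_j>m_j\}$. For $\lambda\leq0$, the factor $(\pi_j/m_j)^\lambda$ is at most one on $A$ and at least one on the rest of $Z^c$. For $\lambda\to0$ it tends to one. Hence $q(A)\leq m(A)$, and $\TV(q,\pi)\geq\TV(m,\pi)$. This inequality is trivial for a vertex. Its expectation contradicts (\ref{eq:contra}).

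\emph{Case $\lambda_\infty>0$.} The predictor of a category in $Z$, minus that of a category outside $Z$, is at most $-\lambda(M^2-O(1))+(1+\lambda)M$. This tends to $-\infty$, so $q$ vanishes on $Z$. Let $C$ be $p$ averaged over $Z$. Then $C\prec p^*\prec r'$, and $C\neq q$ when $\kappa>0$. The laws $[q,p]$ and $[r,r]$ are permutation invariant, because the decoy is invariant and the fits are equivariant. Lemma \ref{lem:comp} gives
\[
\Phi([q,p])=\Phi(\Sym[q,C])>\Phi([r,r]),
\]
contradicting (\ref{eq:contra}).

\paragraph{Part (b).}
We add clean design points that force most of the coefficients to have nearly the form used in part (a). Let $\gamma=10\sqrt{\rho_0}<2/5$ and $N=M^3$, and keep $\beta^0,\beta^1$.

With probability $1-\gamma$, the design point is a \emph{main point}. It is built from the decoy as in (a), except that, independently with probability $\gamma$, we use $p$ instead of $r$ to define $\eta'$.

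With probability $\gamma$, it is an \emph{anchor point}, where there is no misclassification. Choose an ordered pair $i\neq j$, a number $\zeta\in\{0,\log2\}$, and numbers $\xi_l,\xi'_l\in\{1,2\}$, all independently and uniformly. Set
\[
\eta=\zeta e_i+N\Big(\xi_0\mathbf 1-\sum_{l\neq i,j}\xi_le_l\Big),\qquad
\eta'=\zeta e_i+N\Big(\xi'_0\mathbf 1-\sum_{l\neq i,j}\xi'_le_l\Big).
\]
At an anchor point, the fits of $\beta^0$ and $\beta^1$ have the same limit. It gives mass at least $1/3$ to each of $i$ and $j$.

An unrestricted parameter has predictors $b+\Lambda\eta+\Lambda'\eta'$, with $b\in\mathbb R^K$ and $K\times K$ matrices $\Lambda,\Lambda'$. Argue by contradiction as in (a). We obtain a limiting fit $q$ with error at most $\rho'$ and a symmetric $\Phi$ whose value at the limiting law of this fit is no larger than at the limit of $F_{\beta^1}$. We pass to further subsequences without comment. The mean error $\bar e$ of $q$ over the anchor points satisfies $\bar e\leq\rho_0/\gamma=\sqrt{\rho_0}/10$.

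\medskip
\emph{Step 1: the form of the coefficients.} At the anchor points of a pair $(i,j)$, the difference of predictors $i$ and $j$ is an affine function of $(\zeta,\xi,\xi')$. Call the pair \emph{linked} if the coefficients of this function stay bounded.

For an unlinked pair, we may assume that the norm of the coefficient vector tends to infinity and that its direction converges. A nonzero affine function vanishes on at most half of a product of two-point sets. Thus $q_i=0$ or $q_j=0$ on at least half of these anchor points, and their mean error is at least $1/6$. The proportion of unlinked pairs is therefore at most $6\bar e$.

Let $\Lambda_i$ be the $i$-th row of $\Lambda$, and put $\lambda_{ij}=\Lambda_{ii}-\Lambda_{ji}$ and $\lambda'_{ij}=\Lambda'_{ii}-\Lambda'_{ji}$. Reading off the coefficients, a pair is linked exactly when
\begin{gather*}
\Lambda_i-\Lambda_j=\lambda_{ij}(e_i-e_j)^T+O(1/N),\qquad \Lambda'_i-\Lambda'_j=\lambda'_{ij}(e_i-e_j)^T+O(1/N),\\
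b_i-b_j=O(1),\qquad\lambda_{ij}+\lambda'_{ij}=O(1).
\end{gather*}
This relation is symmetric in $i,j$.

At least $K/2$ categories have at most $12\bar e(K-1)$ unlinked partners. This number is less than $K/2-1$, so two such categories $i_0,i_1$ are linked. Let $G$ consist of $i_0$, $i_1$ and all categories linked to both. Then
\[
\nu:=|G^c|/K\leq24\bar e\leq2.4\sqrt{\rho_0}.
\]
Put $\lambda=\lambda_{i_0i_1}$ and $\lambda'=\lambda'_{i_0i_1}$. For $j\in G\setminus\{i_0,i_1\}$, the link between $j$ and $i_1$ gives $\Lambda_{ji_0}=\Lambda_{i_1i_0}+O(1/N)$. So $\lambda_{i_0j}=\lambda+O(1/N)$, and likewise for $\lambda'$. The covariates at main points are $O(M^2)=o(N)$. Hence, at main points and up to a term not depending on $j$, the predictor of $j\in G$ is
\begin{equation}\label{eq:form}
(b_j-b_{i_0})+\lambda\eta_j+\lambda'\eta'_j+o(1),\qquad\text{with }\ b_j-b_{i_0}=O(1),\quad\lambda+\lambda'=O(1).
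\end{equation}
Let $\lambda\to\lambda_\infty\in[-\infty,\infty]$. Note that $G$ is not random.

\medskip
\emph{Step 2: $\lambda_\infty<0$ is impossible.} By (\ref{eq:form}), $q$ would vanish on $G\setminus Z$ whenever $G\cap Z\neq\emptyset$. Permutation invariance gives $\E\,\pi(G)=1-\nu$ and $\Pr(G\cap Z=\emptyset)\leq\nu$. The error would be at least $(1-\gamma)(1-2\nu)>\rho'$.

\medskip
\emph{Step 3: $\lambda_\infty=0$ is impossible.} For distributions $P,Q$ and a set $S$ to which both give positive mass,
\begin{equation}\label{eq:cond}
\TV(P,Q)\geq\max\{P(S),Q(S)\}\ \TV(P(\cdot\mid S),Q(\cdot\mid S)).
\end{equation}
Indeed, if $P(S)\geq Q(S)$, then $P(S)[P(A\mid S)-Q(A\mid S)]\leq P(A)-Q(A)$ for $A\subset S$.

Consider a main point that uses $r$, and put $S=G\setminus Z$ and $\chi=\pi-m$. Suppose $\pi$ is not a vertex and $S\neq\emptyset$. By (\ref{eq:form}), the fit conditioned on $S$ converges to a probability vector $v$ determined by $(r,Z)$. So (\ref{eq:cond}) gives $2\,\TV(q,\pi)\geq\sum_{j\in S}|\pi_j-\pi(S)v_j|$. The decoy is balanced, so we may average the right side over $\pi=m\pm\chi$. That average is at least
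\[
\sum_{j\in S}|\chi_j-\chi(S)v_j|\geq\sum_{j\in S}|\chi_j|-|\chi(S)|\geq\|\chi\|_1-2\sum_{j\notin G}|\chi_j| .
\]
The last step uses that $\chi$ vanishes on $Z$ and sums to zero. In the two excluded cases the last expression is nonpositive, so the bound remains valid. By permutation invariance its mean is $2\rho_0(1-2\nu)$. The total error is thus at least
\[
(1-\gamma)^2(1-2\nu)\rho_0\geq(1-24.8\sqrt{\rho_0})\rho_0>\rho' .
\]

\emph{Step 4: $\lambda_\infty>0$ is impossible.} At a main point, condition on the orbit of $(\pi,r,a,\kappa)$ under permutations. The events
\[
G\subset Z,\qquad a\notin G,\qquad |G\cap Z|\leq|Z|/2
\]
have conditional probabilities at most $\nu$, $\nu$ and $2\nu$. Since $4\nu\leq\gamma$, an auxiliary randomization enlarges their union to an event $\mathcal B$ of conditional probability exactly $\gamma$. Draw $r'$ as in (D3), using only the orbit. This is possible because majorization does not depend on the order of the coordinates.

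Off $\mathcal B$, (\ref{eq:form}) shows that $q$ vanishes on $G\cap Z$. There, let $C$ be $p$ averaged over $G\cap Z$, and let $R=r'$. Then $C\prec p^*\prec R$, and $C\neq q$ when $\kappa>0$. On $\mathcal B$, let $C=R=p$. At anchor points, let $C=R$ be the limiting true probabilities.

The symmetrized limiting law of the fit is $\Sym[q,C]$. The law $\Sym[R,R]$ is the symmetrized limit of $F_{\beta^1}$, since both equal $(1-\gamma)[r,r]+\gamma[p,p]$ on the main points and they agree on the anchor points. By Lemma \ref{lem:comp} and the symmetry of $\Phi$, the limiting criterion value is strictly smaller at $\beta^1$. This is the required contradiction. \hfill$\square$

\subsection{A decoy for scheme (U)}\label{app:U}

Let $D\geq2$ be an integer, let $\theta\in\{1/D,\dots,(D-1)/D\}$, and let $0<t<1-\theta$. Let $W$ equal $(\theta+t)/\theta$ with probability $\theta$, and $w=(1-\theta-t)/(1-\theta)$ otherwise. Then $\E W=1$ and $w\leq W\leq D$. The number $I=\E[W\log W]$ is the Kullback--Leibler divergence of the Bernoulli law with parameter $\theta+t$ from that with parameter $\theta$. It satisfies $2t^2\leq I\leq\log D$.

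\begin{lemma}\label{lem:U}
Let $0<\delta\leq1$, and suppose that
\begin{equation}\label{eq:Kcond}
K\geq\frac{21D^2}{w\delta^2t^2}\exp\left(\frac{(1+3\delta)I}{\varepsilon}\right).
\end{equation}
Then, for every $\mu\in(0,1]$, there is a decoy with $\kappa\equiv\mu\varepsilon$ and gap $\mu t(1-\varepsilon)/(1-\mu\varepsilon)$. It is balanced if $\theta=1/2$.
\end{lemma}

\noindent\emph{Proof.} Put $h=\delta t$, $L=(1+3\delta)I/\varepsilon$ and $J=\lceil L/h\rceil$. For $0\leq i<J$, take a block of $n_i=D\lceil e^{ih}/h\rceil$ categories. Let $m$ give probability $v_i=v_0e^{-ih}$ to each category in block $i$, where $v_0$ makes the total equal to one. Each block mass $n_iv_i$ lies between $Dv_0/h$ and $(1+h)Dv_0/h$. Therefore
\begin{equation}\label{eq:blocks}
n_iv_i\leq\frac{1+h}J,\qquad Dv_0\leq\frac hJ,\qquad v_{J-1}\geq\frac{he^{-L}}{2DJ}.
\end{equation}
The blocks use at most $4De^L/h^2$ categories. By (\ref{eq:Kcond}), after reserving one further category $j_0$, at least $16D^2e^L/(wh^2)$ categories remain. Let $a$ be one of them.

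Define $\pi$ by multiplying $m$ by $(\theta+t)/\theta$ on a fraction $\theta$ of each block, and by $w$ on the rest. Then $\TV(\pi,m)=t$. Take $\kappa=\varepsilon$ and $r=(1-\varepsilon)m+\varepsilon e_a$, and apply a uniform random permutation to everything.

Condition (D1) is clear. Permutations within blocks fix $r$ and average $p$ to $r$, which gives (D2). If $\theta=1/2$, exchanging the two halves of every block shows that the decoy is balanced.

For (D3) we prove $p^*\prec r$. Let $g(s)=\E(W-s)_+-(1-s)_+$. This function is nonnegative and unimodal, vanishes outside $(w,D)$, and has maximum $g(1)=t$. Taylor's formula for $s\log s$ gives $\int_0^\infty g(s)\,ds/s=I$. Put $n_*=\lfloor|Z|/2\rfloor+1$ and $\bar\varepsilon=\varepsilon/(1-\varepsilon)$. After dividing both vectors by $1-\varepsilon$, condition (\ref{eq:maj}) reads
\begin{equation}\label{eq:need}
\sum_{i<J}n_iv_i\,g(z/v_i)\leq\min\{\bar\varepsilon,n_*z\}-\min\{\bar\varepsilon,z\},\qquad z\geq0 .
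\end{equation}

The right side is nonnegative, and the left side vanishes unless $wv_{J-1}<z<h/J$. For such $z$, (\ref{eq:blocks}) gives
\[
n_*z\geq\frac{4D}{Jh}\geq\varepsilon,
\]
because $\varepsilon Jh\leq4I+1\leq4D$. So the right side of (\ref{eq:need}) is at least $\varepsilon-h/J$.

The sum of a nonnegative unimodal function over a grid of spacing $h$ is at most its maximum plus $1/h$ times its integral. Applying this to $u\mapsto g(e^u)$ bounds the left side of (\ref{eq:need}) by $(1+h)(I/h+t)/J$. Finally, $I\geq2t^2$ gives
\[
(1+h)\left(\frac Ih+t\right)+h\leq\frac Ih\left[(1+\delta)\left(1+\frac\delta2\right)+\frac{\delta^2}2\right]\leq\frac{(1+3\delta)I}h\leq\varepsilon J .
\]
This proves (\ref{eq:need}), whether or not $j_0$ is counted in $Z$, and settles the case $\mu=1$.

For $\mu<1$, take $\kappa=\mu\varepsilon$. Before permuting, replace $r$ by $(1-\mu)e_{j_0}+\mu r$, and replace $\pi$ by the normalization of $(1-\mu)e_{j_0}+\mu(1-\varepsilon)\pi$. Then $p$ becomes $(1-\mu)e_{j_0}+\mu p$. All the conditions are preserved, and the gap is as stated. \hfill$\square$

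\subsection{A decoy for scheme (A)}\label{app:A}

We extend the walk of Section \ref{sec:example} to many categories. That martingales of probability vectors can have variation of order $\sqrt{T\log K}$ in $T\geq\log K$ steps is known from repeated games (Neyman, 2013). We derive the version needed here.

Let $2\leq n\leq\lceil K/2\rceil$, $0<\delta\leq1/4$ and $0<t\leq1/8$. Start from $\pi^{(0)}$ uniform on $n$ categories. While the current vector $\pi$ has a set $A$ with $|\pi(A)-1/2|\leq\delta$, choose one by a fixed rule. With a fair random sign, multiply $\pi$ by $1\pm t/\pi(A)$ on $A$ and by $1\mp t/\pi(A^c)$ on its complement. Each step has total variation $t$, and relative changes are at most $s=t/(1/2-\delta)\leq1/2$. Let $T$ be the number of steps.

When the walk stops, some coordinate exceeds $2\delta$; otherwise a partial sum would lie within $\delta$ of $1/2$. Hence the bounded function $\log\sum_j\pi_j^{1+\delta}$ moves from $-\delta\log n$ to at least $(1+\delta)\log(2\delta)$. By Jensen's inequality and Taylor's formula, its conditional mean increment is at most $\delta(1+\delta)s^2/(2(1-s))$. Optional stopping gives
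\begin{equation}\label{eq:ET}
\E T\geq\frac{2(1-s)\left[\delta\log n+(1+\delta)\log(2\delta)\right]}{\delta(1+\delta)s^2}.
\end{equation}
For $n=2$ and $\delta=1/4$, the first coordinate is a simple random walk that must move more than $1/4$, so $\E T\geq1/(16t^2)$.

\begin{lemma}\label{lem:A}
If $\E T>1/\varepsilon$, there is a balanced decoy with $\E\kappa\leq\varepsilon$ and gap between $t/(1+\varepsilon)$ and $t$.
\end{lemma}

\noindent\emph{Proof.} Truncate $T$ at a fixed time, keeping $\E T>1/\varepsilon$. Choose a path and an index $i\in\{0,\dots,T\}$, with weight equal to the probability of the path divided by $1+\E T$.
\begin{itemize}
\item For $i\geq1$, take $\pi=\pi^{(i)}$, $r=\pi^{(i-1)}$, $\kappa=0$ and any $a\in Z$.
\item For $i=0$, take $\pi=e_1$, $r=e_2$, $\kappa=1$ and $a=2$.
\end{itemize}
Apply a uniform random permutation. Condition (D1) holds because the support never changes and $n<K$. Condition (D2) and balance hold because $\{T\geq i\}$ is determined before the $i$-th sign is drawn.

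For (D3), let $r'$ be a uniform permutation of $\pi^{(i)}$ if $i<T$, and a uniform vertex if $i=T$. Then $r'$ has the law of $r$. For $i\geq1$ we have $p^*\prec r'$, since $p^*$ is a permutation of $\pi^{(i)}$. For $i=0$, $p^*$ is uniform on $\lceil K/2\rceil\geq n$ categories, so again $p^*\prec r'$. Finally, $\E\kappa=1/(1+\E T)$ and the gap is $t\,\E T/(1+\E T)$. \hfill$\square$

\subsection{Lower bounds in Theorems \ref{th:order} and \ref{th:sharp}}\label{app:lower}

\paragraph{Theorem \ref{th:order}.}
A balanced decoy with gap $\rho_0\leq1/2500$ gives $B\geq\rho_0$ and, for symmetric criteria, $B^\circ\geq\rho_0/2$. This follows from Proposition \ref{prop:decoy}.

Under (A), take $\delta=1/4$. Use $n=\lceil K/2\rceil$ in (\ref{eq:ET}) when $K$ is large, and $n=2$ otherwise. Then $\E T\geq c_0t^{-2}\log K$ for a universal $c_0>0$. Apply Lemma \ref{lem:A} with $t=\min\{1/2500,\sqrt{c_0H/2}\}$.

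Under (U), take $D=2$, $\theta=1/2$, $\delta=1$ and $t\leq1/4$. Then $w\geq1/2$ and $I\leq4t^2$, so (\ref{eq:Kcond}) follows from $Kt^2\geq168\exp(16t^2/\varepsilon)$. Any gap obtained from Lemma \ref{lem:U} that exceeds $1/2500$ can be reduced to this value by decreasing $\mu$. Put $K_0=10^7$. There are three cases.
\begin{itemize}
\item If $\varepsilon K\geq K_0$, the condition holds for $t^2=\min\{1/16,\ \varepsilon\log(\varepsilon K)/32\}$. This gives the required order.
\item If $\varepsilon K<K_0$ and $K\geq2K_0$, use the first case with $\varepsilon'=K_0/K$ in place of $\varepsilon$, and take $\mu=\varepsilon/\varepsilon'$. Then $t^2\geq\varepsilon'/8$. The gap is at least $\mu t/2\geq\varepsilon\sqrt{K/(32K_0)}$, and $\varepsilon\sqrt K\geq\sqrt H$.
\item If $K<2K_0$, take the unrestricted model with only an intercept, $\pi$ uniform, and $p=(1-\varepsilon)\pi+\varepsilon e_1$. The model contains $p$. By continuity and Fisher consistency, the fits along every minimizing sequence converge to $p$. By compactness this is uniform over a compact family of criteria. The bias is at least $\varepsilon/2\geq\sqrt{H/(8K_0)}$.
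\end{itemize}

\paragraph{Theorem \ref{th:sharp}.}
It suffices to argue along subsequences. We use the following fact. If $z>0$ converges to $z_0\in[0,\infty]$ and $0<\vartheta<1$, we can choose the parameters of Section \ref{app:U} with $D$ and $\theta$ fixed, $w$ bounded away from zero, and
\begin{equation}\label{eq:select}
\liminf t/V(z)\geq\vartheta,\qquad\limsup I/z<1 .
\end{equation}
If $z_0=0$, take $\theta=1/2$ and $t=\vartheta\sqrt{z/2}$, so that $I\sim\vartheta^2z$. If $z_0>0$, fix $t=\vartheta V(z_0)$, with $V(\infty)=1$. Some pair of Bernoulli laws with parameters $\theta+t'$ and $\theta$, where $t'>t$, has finite divergence at most $z_0$. Replacing $t'$ by $t$ makes the divergence strictly smaller. We may then perturb $\theta$ to a rational number.

Under (U), apply (\ref{eq:select}) with $z=H$, and fix $\delta$ with $\limsup(1+3\delta)I/H<1$. The exponential in (\ref{eq:Kcond}) is then $o(\varepsilon K)$. On the other hand, $t^2$ is at least a constant times $\min\{1,H\}$, so $Kt^2$ is eventually at least a constant times $\varepsilon K$. Hence (\ref{eq:Kcond}) eventually holds. Lemma \ref{lem:U} with $\mu=1$ and Proposition \ref{prop:decoy}(a) give $\inf_\Phi B(\Phi)\geq t$. Let $\vartheta\to1$.

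Under (A), if $H$ is bounded away from zero, then $\log(1+\varepsilon K)\sim\log K$, and the bound for (U) applies. If $H\to0$, fix $\delta<1/6$ and take $n=\lceil K/2\rceil$ and $t^2=(1-6\delta)H/2$. By (\ref{eq:ET}),
\[
\liminf\varepsilon\,\E T\geq\frac{(1-2\delta)^2}{(1+\delta)(1-6\delta)}>1 .
\]
Apply Lemma \ref{lem:A} and Proposition \ref{prop:decoy}(a), note that $\varepsilon\to0$, and let $\delta\to0$.

When $H\to0$, the decoys used under both schemes are balanced and their gaps tend to zero. Proposition \ref{prop:decoy}(b) then gives the lower bound for $B^\circ$. The matching upper bound follows from $B^\circ(\Phi_f)\leq B(\Phi_f)$. \hfill$\square$

\subsection{Proof of Theorem \ref{th:RP}}

Write $\|\cdot\|$ for $\|\cdot\|_{1+\alpha}$, and let $S(p,q)=\sum_jp_jq_j^\alpha/\|q\|^\alpha$. H\"older's inequality gives $S(p,q)\leq S(p,p)=\|p\|$. Since (U) implies (A), we prove the lower bounds under (U) and the upper bound under (A).

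\paragraph{Lower bounds.}
Take $W$ as in Section \ref{app:U}, with $D<K$, and let $n=D\lfloor(K-1)/D\rfloor$. Let $m$ be uniform on $n$ categories, and form $\pi$ from this single block as in Lemma \ref{lem:U}. For a category $a$ outside the block, put
\[
p=(1-\varepsilon)\pi+\varepsilon e_a,\qquad r=(1-\varepsilon)m+\varepsilon e_a .
\]
Use the line $\Theta$ of Section \ref{app:decoy}, with one design point and no random permutation.

The two cases in the proof of Proposition \ref{prop:decoy}(a) show that any limiting fit $q$ with $\TV(q,\pi)<t$ vanishes at $a$. For such a fit, $S(p,q)\leq(1-\varepsilon)\|\pi\|$. The rival has $S(p,r)=\|r\|$. The same compactness argument therefore gives $B_\alpha\geq t$ if $\|r\|>(1-\varepsilon)\|\pi\|$. Raising both sides to the power $1+\alpha$, we see that it suffices to have
\begin{equation}\label{eq:RPcond}
\E W^{1+\alpha}-1\leq\varepsilon(\varepsilon n)^\alpha .
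\end{equation}
For $D=2$ and $\alpha\leq1$, we have $\E W^{1+\alpha}\leq\E W^2=1+4t^2$. This proves (c).

On $(0,D]$, the second derivative of $z^{1+\alpha}$ is at most $\alpha(eD)^\alpha$ times that of $z\log z$. So the left side of (\ref{eq:RPcond}) is at most $\alpha(eD)^\alpha I$, and
\begin{equation}\label{eq:RPlow}
B_\alpha\geq t\qquad\text{whenever}\qquad I\leq\varepsilon X^\alpha/\alpha,\quad X=\varepsilon n/(eD).
\end{equation}
In (b), $\varepsilon X^\alpha/\alpha\to\infty$ for fixed $D$. Any $t<1$ is admissible for some $D$, so (b) follows.

In (a), $\log X\sim\log K$ for fixed $D$. If $\alpha\log K$ is bounded, then $X^\alpha\sim K^\alpha$. For every $\alpha>0$, we have $X^\alpha/\alpha\geq e\log X$. Combining (\ref{eq:RPlow}) with (\ref{eq:select}), for $z=\varepsilon K^\alpha/\alpha$ and for $z=e\,\varepsilon\log K$, gives both lower bounds in (a).

\paragraph{Upper bound.}
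Let $\alpha\leq1$. For $p\in\Delta$ and $v\geq0$, put
\[
d(p,v)=\sum_j\int_{v_j}^{p_j}(p_j-z)\,\alpha z^{\alpha-1}dz .
\]
If $v$ is a multiple of $q\in\Delta$, then
\[
d(p,v)=\frac{\|p\|^{1+\alpha}+\alpha\|v\|^{1+\alpha}}{1+\alpha}-\|v\|^\alpha S(p,q).
\]
Write $R(p,q)=\|p\|-S(p,q)$. At $\|v\|=\|p\|$, this expression equals $\|p\|^\alpha R(p,q)$. Its minimum over the multiples of $q$ is
\[
\frac{\|p\|^{1+\alpha}-S(p,q)^{1+\alpha}}{1+\alpha}\geq\frac{\|p\|^\alpha R(p,q)}{1+\alpha}.
\]

Let $\delta_j=|p_j-\pi_j|$. Since $z^{\alpha-1}$ is nonincreasing, the $j$-th term of $d(p,\pi)$ is at most $\delta_j^{1+\alpha}/(1+\alpha)$ if $p_j>\pi_j$, and at most $\alpha\delta_j^{1+\alpha}/(1+\alpha)$ otherwise. So $d(p,\pi)\leq\TV(p,\pi)$. As $K^{-\alpha}\leq\|p\|\leq1$, it follows that
\begin{equation}\label{eq:RPgain}
R(p,\pi)\leq(1+\alpha)K^{\alpha^2}\TV(p,\pi).
\end{equation}

Now take $v=q\|p\|/\|q\|$, whose total mass is at least $K^{-\alpha}$, and let $f=\varepsilon K^{-1-\alpha}$. We have $z^{\alpha-1}\geq f^\alpha/(z+f)$. By (\ref{eq:dfKL}),
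\[
R(p,q)\geq d(p,v)\geq\alpha f^\alpha d_f(p,v)\geq\alpha f^\alpha\,\KL(\tilde p\|\tilde v).
\]
The choice of $f$ ensures $\TV(p,\tilde p)\leq\varepsilon$ and $\TV(q,\tilde v)\leq\varepsilon$. A minimizing sequence has $\E R(p,q)\leq\E R(p,\pi)+o(1)$, where $\pi=\pi(x,\beta^0)$. With (\ref{eq:RPgain}) and the triangle inequality, this yields
\[
B_\alpha\leq3\varepsilon+V\!\left(\frac{(1+\alpha)\,\varepsilon^{1-\alpha}K^{\alpha+2\alpha^2}}{\alpha}\right).
\]

In the regime of (a) with $\alpha\log K$ bounded, the argument of $V$ is asymptotic to $z=\varepsilon K^\alpha/\alpha$, and $\varepsilon=o(z)$. As at the end of Section \ref{app:upper}, we conclude that $B_\alpha\leq(1+o(1))V(z)$. For $\alpha=1/\log K$ we have $z=e\,\varepsilon\log K$, which completes the proof. \hfill$\square$

\section*{References}
\begingroup\small\parindent=0pt\parskip=3pt

Baraud, Y. (2021). Tests and estimation strategies associated to some loss functions. \emph{Probability Theory and Related Fields}, 180, 799--846.

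Blackwell, D. (1953). Equivalent comparisons of experiments. \emph{Annals of Mathematical Statistics}, 24, 265--272.

Castilla, E. (2024). A new robust approach for the polytomous logistic regression model based on R\'enyi's pseudodistances. arXiv:2402.02867.

Castilla, E., Ghosh, A., Mart\'in, N. and Pardo, L. (2018). New robust statistical procedures for the polytomous logistic regression models. \emph{Biometrics}, 74, 1282--1291.

Copas, J. B. (1988). Binary regression models for contaminated data. \emph{Journal of the Royal Statistical Society B}, 50, 225--265.

DeGroot, M. H. and Fienberg, S. E. (1983). The comparison and evaluation of forecasters. \emph{The Statistician}, 32, 12--22.

Fedotov, A. A., Harremo\"es, P. and Tops{\o}e, F. (2003). Refinements of Pinsker's inequality. \emph{IEEE Transactions on Information Theory}, 49, 1491--1498.

Haghtalab, N., Musco, C. and Waggoner, B. (2019). Toward a characterization of loss functions for distribution learning. arXiv:1906.02652.

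Huber, P. J. (1964). Robust estimation of a location parameter. \emph{Annals of Mathematical Statistics}, 35, 73--101.

Hung, H., Jou, Z.-Y. and Huang, S.-Y. (2018). Robust mislabel logistic regression without modeling mislabel probabilities. \emph{Biometrics}, 74, 145--154.

Jana, S. and Ghosh, A. (2026). rSDNet: Unified robust neural learning against label noise and adversarial attacks. arXiv:2603.17628.

Jones, M. C., Hjort, N. L., Harris, I. R. and Basu, A. (2001). A comparison of related density-based minimum divergence estimators. \emph{Biometrika}, 88, 865--873.

Marshall, A. W., Olkin, I. and Arnold, B. C. (2011). \emph{Inequalities: Theory of Majorization and Its Applications}, 2nd edition. Springer.

Martin, R. D., Yohai, V. J. and Zamar, R. H. (1989). Min-max bias robust regression. \emph{Annals of Statistics}, 17, 1608--1630.

Neyman, A. (2013). The maximal variation of martingales of probabilities and repeated games with incomplete information. \emph{Journal of Theoretical Probability}, 26, 557--567.

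Rohatgi, D., Block, A., Huang, A., Krishnamurthy, A. and Foster, D. J. (2025). Computational-statistical tradeoffs at the next-token prediction barrier: Autoregressive and imitation learning under misspecification. arXiv:2502.12465.

Roy, S., Basu, S., Ghosh, A. and Basu, A. (2026). Universally optimal robustness-efficiency tradeoffs for a general class of minimum divergence estimators. arXiv:2607.04343.

Vajda, I. (1970). Note on discrimination information and variation. \emph{IEEE Transactions on Information Theory}, 16, 771--773.

Warwick, J. and Jones, M. C. (2005). Choosing a robustness tuning parameter. \emph{Journal of Statistical Computation and Simulation}, 75, 581--588.

Yatracos, Y. G. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. \emph{Annals of Statistics}, 13, 768--774.

Yohai, V. J. and Zamar, R. H. (1993). A minimax-bias property of the least $\alpha$-quantile estimates. \emph{Annals of Statistics}, 21, 1824--1842.

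\endgroup
\end{document}
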